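\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EFpm}{EF1$^{\pm}$}
\newcommand{\EFXpm}{EFX$^{\pm}$}

\title{Envy-freeness up to one item:\\ Adding resources can fail where removing them succeeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study complete allocations of indivisible items under valuations that need not be monotone. Aleksandrov (2020) proposed \EFpm{} as an alternative to EF1 in this model, and asked whether either property can be guaranteed to three or more agents. Under \EFpm{}, an envious agent may delete from the envied bundle an item that would improve her own bundle, or add to it an item that spoils her own. We show that \EFpm{} allocations need not exist for any number $n\geq 3$ of agents, even with non-negative valuations and non-zero marginals, and in problems that admit EF1 allocations. We then give a polynomial-time algorithm that returns an EF1 allocation for any number of agents with \emph{consistent} valuations. Consistency means that no agent finds an item strictly good for one bundle and strictly bad for a disjoint bundle. It holds for doubly monotone valuations and in problems without mixed items. Finally, for identical valuations, we show that EFX can fail with two agents, one good and two bads, and that EF1 is achievable when there are at most as many items as agents.
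\end{abstract}

\section{Introduction}

With general valuations, the same item may raise the value of one bundle and lower the value of another. It is then not obvious how envy-freeness should be relaxed by one item. The standard relaxation, EF1, lets an envious agent delete one item, either from her own bundle or from the bundle she envies.

Aleksandrov \cite{aleksandrov} proposed to keep the envious agent's bundle fixed and to change only the envied one. She may delete a good from that bundle, or add one of her bads to it. Whether an item counts as a good or a bad is judged against \emph{her own} bundle. The resulting properties are \EFXpm{}, where every such change must eliminate the envy, and \EFpm{}, where one of them must.

These properties behave well in the cases that he studied. With identical valuations, an \EFXpm{} and Pareto-optimal allocation exists for any number of agents, and with two agents an \EFXpm{} allocation always exists. Neither result assumes any monotonicity. One could therefore hope that \EFpm{} can be guaranteed in every problem. We show that this fails as soon as there are three agents.

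We also enlarge the domain on which EF1 is known to be achievable. The known algorithm for goods and bads \cite{bsv} assumes that each agent can classify each item once and for all. We only assume that her judgments of an item do not conflict on \emph{disjoint} bundles. An item may then switch between good and bad many times while a bundle grows.

\section{Motivation}

The following problem is covered by our algorithm, but it lies in neither of the two restricted classes of \cite{aleksandrov}.

\begin{example}\label{exp:lab}
A department distributes a licence $\ell$ and two samples $a,b$. Ann can only work with samples if she holds the licence, so she values every bundle without $\ell$ at $0$. She values $\{\ell\}$ at $1$, each of $\{\ell,a\}$ and $\{\ell,b\}$ at $3$, and $\{\ell,a,b\}$ at $2$, because two samples overload her lab. Her colleagues have additive valuations. They value the licence at $1$ and each sample at $-1$.
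\end{example}

Ann and her colleagues disagree about sample $a$. Ann herself finds it good for $\{\ell\}$ and bad for $\{\ell,b\}$. However, these two bundles share the licence, so they never occur in the same allocation. Her valuation is consistent, and it would remain so with any number of samples and any non-negative values on the licensed bundles.

\section{Our contributions}

Table~\ref{tab:results} shows the three rows of questions from \cite{aleksandrov} that we address.

\begin{itemize}[noitemsep]
\item For every $n\geq 3$, there is a problem with $n$ agents and $2n$ items that has an EF1 allocation but no \EFpm{} allocation (Theorem~\ref{thm:pm}). No multiplicative approximation can be guaranteed either, and deciding existence is NP-complete for valuations given by circuits (Corollaries~\ref{cor:approx} and~\ref{cor:hard}).
\item For any number of agents with consistent valuations, an EF1 allocation can be computed in polynomial time (Theorem~\ref{thm:consistent}). This covers all problems without mixed items (Corollary~\ref{cor:nomixed}).
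\item For identical valuations, EFX can fail with two agents even if each item is generally good or generally bad (Theorem~\ref{thm:efx}).
\item For identical general valuations and at most as many items as agents, an EF1 allocation exists (Theorem~\ref{thm:few}).
\end{itemize}

The first two are our main results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
property & agents & arbitrary items & no mixed items & generally good/bad items\\
\hline
EFX, identical valuations & $2$ & $\times$ \cite{aleksandrov,berczi} & $\times$ (Thm~\ref{thm:efx}) & $\times$ (Thm~\ref{thm:efx})\\
\EFpm{} & $\geq 3$ & $\times$ (Thm~\ref{thm:pm}) & -- & --\\
EF1 & $\geq 3$ & -- (see Thm~\ref{thm:few}) & $\checkmark$ (Cor~\ref{cor:nomixed}) & $\checkmark$ \cite{bsv}\\
\hline
\end{tabular}
\caption{$\checkmark$: always achievable; $\times$: not always achievable; --: not settled in this paper.}
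\label{tab:results}
\end{table}

\section{Related work}

EF1 goes back to Lipton et al.\ \cite{lipton} and Budish \cite{budish}. The former achieve it for monotone goods by eliminating envy cycles. Aziz et al.\ \cite{aziz} achieve it for additive goods and bads. Bhaskar, Sricharan and Vaish \cite{bsv} achieve it for doubly monotone valuations, under which each item is generally good or generally bad for each agent.

The last result is the closest to our Theorem~\ref{thm:consistent}. We keep its two phases and its use of top-trading cycles. In its second phase, each remaining item goes to an agent who envies nobody. That step can destroy EF1 once items may change sign, and our new ingredient is a rule for finding another recipient.

B\'erczi et al.\ \cite{berczi} prove that EF1 allocations exist for two agents with arbitrary valuations, and for any number of agents with Boolean valuations. Bhaskar et al.\ \cite{bkpr} treat negative Boolean and identical trilean valuations, and Shah and Verma \cite{shah} treat unnormalised Boolean valuations. These results restrict the number of agents or the number of values, and Theorem~\ref{thm:consistent} restricts neither. The weaker property that allows one deletion from \emph{each} of the two bundles is achievable for non-negative or non-positive valuations \cite{bilo}. It is also achievable for identical valuations and for a prime-power number of agents; see \cite{cookson} and the references there.

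Adding a bad to the envied bundle was considered by Chen and Liu \cite{chen} before \cite{aleksandrov}. With additive valuations, \EFXpm{} coincides with EFX, which can fail for goods and bads \cite{hosseini} and for bads alone \cite{he}. EFX can also fail for monotone goods \cite{akrami}. The additive examples all admit \EFpm{} allocations, and we know of no earlier problem without one. For identical valuations, EFX is achievable with goods \cite{plaut} and with bads \cite{berczi}, but not in general \cite{berczi,aleksandrov,bkpr}.

\section{Formal preliminaries}

\subsection{Model}

There is a set $[n]$ of agents and a set $M$ of $m$ items. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}$. Only comparisons between values matter for the properties defined below, so we assume $v_i(\emptyset)=0$. We write $S+o$ for $S\cup\{o\}$ and $S-o$ for $S\setminus\{o\}$. For $o\notin S$, the \emph{marginal} of $o$ on $S$ is
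\[
\Delta_i(o\mid S)=v_i(S+o)-v_i(S).
\]
Algorithms access valuations through value queries.

Item $o$ is \emph{generally good} for $i$ if all marginals $\Delta_i(o\mid S)$ are non-negative, and \emph{generally bad} for $i$ if all are non-positive. Item $o$ is \emph{mixed} if
\[
\Delta_i(o\mid S)>0>\Delta_j(o\mid T)
\]
for some agents $i,j$ and some disjoint $S,T\subseteq M-o$. This follows the formal definition in \cite[Section~5.1]{aleksandrov}. We allow $i=j$, and $S$ and $T$ need not cover $M-o$.

\begin{definition}
A valuation $v_i$ is \emph{consistent} if there are no item $o$ and disjoint $S,T\subseteq M-o$ with $\Delta_i(o\mid S)>0>\Delta_i(o\mid T)$.
\end{definition}

\subsection{Problem taxonomy}

\begin{observation}\label{obs:classes}
All valuations are consistent in a problem without mixed items, and in a problem where each item is generally good or generally bad for each agent.
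\end{observation}

\begin{proof}
An item that violates consistency for $i$ is mixed, and it is neither generally good nor generally bad for $i$.
\end{proof}

Consistent valuations can be far from monotone.

\begin{observation}\label{obs:rich}
A non-negative valuation is consistent if any two bundles of positive value intersect. A sum of consistent valuations that depend on pairwise disjoint groups of items is consistent.
\end{observation}

\begin{proof}
For the first claim, a violation would make $S+o$ and $T$ disjoint bundles of positive value. For the second, a violation by $o$, $S$ and $T$ remains a violation when $S$ and $T$ are restricted to the group of $o$.
\end{proof}

In particular, Example~\ref{exp:lab} has consistent valuations although it lies outside both classes of Observation~\ref{obs:classes}. The extra generality does require some zero marginals. The empty bundle is disjoint from all bundles, so under a consistent valuation an item with $v_i(\{o\})\neq 0$ is generally good or generally bad for $i$.

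\subsection{Axiomatic properties}

An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $M$ into possibly empty bundles. A \emph{partial allocation} may leave items out. Agent $i$ \emph{envies} agent $j$ if $v_i(A_i)<v_i(A_j)$.

\begin{definition}[EF1 and EFX]
A possibly partial allocation is \emph{EF1} if, whenever $i$ envies $j$, some $o\in A_i\cup A_j$ satisfies $v_i(A_i-o)\geq v_i(A_j-o)$. It is \emph{EFX} if, whenever $i$ envies $j$, this inequality holds for every $o\in A_j$ with $v_i(A_j-o)<v_i(A_j)$ and every $o\in A_i$ with $v_i(A_i-o)>v_i(A_i)$.
\end{definition}

For \EFpm{} we need two more terms.
\begin{itemize}[noitemsep]
\item An item $o\in A_j$ is \emph{eligible} for $(i,j)$ if $v_i(A_i+o)>v_i(A_i)$. It \emph{works} if $v_i(A_i)\geq v_i(A_j-o)$.
\item An item $o\in A_i$ is \emph{eligible} for $(i,j)$ if $v_i(A_i-o)>v_i(A_i)$. It \emph{works} if $v_i(A_i)\geq v_i(A_j+o)$.
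\end{itemize}

\begin{definition}[\EFXpm{} and \EFpm{}]\label{def:pm}
An allocation is \emph{\EFXpm{}} if, whenever $i$ envies $j$, every eligible item works. It is \emph{\EFpm{}} if, whenever $i$ envies $j$ and some item is eligible, some eligible item works.
\end{definition}

In \cite{aleksandrov}, \EFpm{} is phrased as a disjunction of two conditionals, one for each kind of eligible item. Definition~\ref{def:pm} makes this precise so that two facts stated there hold: \EFXpm{} implies \EFpm{}, and \EFpm{} equals EF1 for additive valuations. (If one vacuously true conditional were enough, then giving all items to a single agent would always qualify.) Our impossibility theorem also applies to the stricter reading in which every envious pair needs an eligible item that works.

\section{EFX: identical general valuations}

With identical valuations, EFX is achievable for goods alone and for bads alone. It fails for a very small mixture of the two.

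\begin{theorem}\label{thm:efx}
There is a problem with two agents, identical valuations with non-zero marginals, one generally good item and two generally bad items, in which no allocation is EFX.
\end{theorem}

\begin{proof}
Let the common valuation of the items $g,c,d$ be as follows.
\[
\begin{array}{c|cccccccc}
S & \{c,d\} & \{c\} & \{d\} & \{g,c,d\} & \{g,d\} & \emptyset & \{g,c\} & \{g\}\\
\hline
v(S) & -5 & -4 & -3 & -2 & -1 & 0 & 1 & 2
\end{array}
\]
All marginals of $g$ are positive, and all marginals of $c$ and $d$ are negative. Up to swapping the agents, there are four allocations. In each of them the holder of the first bundle is envious.
\begin{itemize}[noitemsep]
\item $(\{g,c,d\},\emptyset)$: deleting her bad $c$ leaves $-1<0$.
\item $(\{d\},\{g,c\})$: deleting her bad $d$ leaves $0<1$.
\item $(\{c\},\{g,d\})$: deleting the other agent's good $g$ leaves $-4<-3$.
\item $(\{c,d\},\{g\})$: deleting her bad $c$ leaves $-3<2$.\qedhere
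\end{itemize}
\end{proof}

This problem has no mixed items, so it settles both questions about EFX in Table~\ref{tab:results}.

\section{\EFpm{}: general valuations}

\subsection{Problems with arbitrary items: impossibility}

We come to the first main result. Since \EFpm{} allocations exist for two agents \cite[Corollary~1]{aleksandrov}, it determines exactly the numbers of agents for which they can be guaranteed.

\begin{theorem}\label{thm:pm}
For every $n\geq 3$, there is a problem with $n$ agents, $2n$ items and non-negative valuations with non-zero marginals, in which some allocation is EF1 but no allocation is \EFpm{}.
\end{theorem}

The construction uses $n$ \emph{anchors} to force one poor bundle, one rich bundle and $n-2$ bundles that everybody prefers to both. Whoever holds the poor bundle has a claim on one personal item of the rich bundle. Meeting that claim gives the holder of the rich bundle a claim to take the item back.

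\begin{proof}
The items are $n$ anchors $p,r,z_1,\ldots,z_{n-2}$ and a set $G=\{g_1,\ldots,g_n\}$. Let $K=7n$. For an agent $i$ and a bundle $S$, put $x=|S\cap\{g_i\}|$ and $y=|S\cap(G-g_i)|$. Define
\[
v_i(S)=
\begin{cases}
|S| & \text{if $S$ has no anchor,}\\
n+|S| & \text{if $S$ has at least two anchors,}\\
K-2+x-y & \text{if $p$ is the only anchor in $S$,}\\
K-(1-x)-4(n-1-y) & \text{if $r$ is the only anchor in $S$,}\\
K+1+x+y & \text{if some $z_k$ is the only anchor in $S$.}
\end{cases}
\]
We call the last three kinds of bundles $p$-bundles, $r$-bundles and $z$-bundles. The following hold for every agent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Bundles with no anchor have values in $[0,n]$. Bundles with at least two anchors have values in $[n+2,3n]$. Bundles with exactly one anchor have values at least $3n+3$.
\item Every $p$-bundle and $r$-bundle has value at most $K$. Every $z$-bundle has value at least $K+1$.
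\end{enumerate}
Items of $G$ have marginals $1$, $-1$ or $4$. Adding an anchor either moves a bundle to a different range in (a) or raises its value by $1$. Hence, the valuations are non-negative and all marginals are non-zero. By (a), an allocation with one anchor in each bundle is EF1, because deleting the anchor of the envied bundle eliminates the envy.

Suppose now that $A$ is an \EFpm{} allocation.

\emph{Step 1: each bundle has exactly one anchor.} Otherwise, some $A_i$ has no anchor and some $A_j$ has at least two. By (a), agent $i$ envies $j$ and the anchors of $A_j$ are eligible. After one deletion or addition, $A_j$ still has an anchor, so it is still worth more than $n\geq v_i(A_i)$. No item works, which is a contradiction.

Let $a$ be the holder of $p$ and $b$ the holder of $r$. From now on, no anchor is eligible for any pair. Indeed, by (a), an agent loses value both when she gives up her anchor and when she takes a second one.

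\emph{Step 2: if $i\in\{a,b\}$ and $c$ holds a $z$-bundle, then no item is eligible for $(i,c)$.} By (b), agent $i$ envies $c$. An eligible item lies in $G$, and deleting it from $A_c$ or adding it to $A_c$ leaves a $z$-bundle. By (b), it does not work. As $A$ is \EFpm{}, no item can be eligible.

\emph{Step 3: $G\subseteq A_a\cup A_b$ and $A_a\subseteq\{p,g_a\}$.} Each item of $G$ has a positive marginal on $r$-bundles. If such an item were in a $z$-bundle $A_c$, it would be eligible for $(b,c)$. Next, agent $a$ gains by dropping any $g_t$ with $t\neq a$ from a $p$-bundle. If $A_a$ contained such an item, it would be eligible for $(a,c)$, where $c$ holds $z_1$. This agent exists because $n\geq 3$. Both situations contradict Step 2.

Two cases remain.

\emph{Case 1: $A_a=\{p\}$ and $A_b=G+r$.} Agent $a$ envies $b$, because $v_a(A_a)=K-2$ and $v_a(A_b)=K$. The only eligible item for $(a,b)$ is $g_a$, since any other item of $G$ would lower her value to $K-3$. It does not work, because
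\[
v_a(A_b-g_a)=K-1>K-2.
\]

\emph{Case 2: $A_a=\{p,g_a\}$ and $A_b=G-g_a+r$.} As $b\neq a$, we have $v_b(A_b)=K-4$ and $v_b(A_a)=K-3$. Hence, $b$ envies $a$. She loses by dropping any of her own items and gains by taking $g_a$, so $g_a$ is the only eligible item for $(b,a)$. It does not work, because
\[
v_b(A_a-g_a)=K-2>K-4.
\]

In both cases $A$ violates \EFpm{}.
\end{proof}

\subsection{Approximation and complexity}

For non-negative valuations and $\alpha\in(0,1]$, define $\alpha$-\EFpm{} by letting an item work when $v_i(A_i)$ is at least $\alpha$ times her value for the changed bundle of $j$.

\begin{corollary}\label{cor:approx}
For every $n\geq 3$ and $\alpha\in(0,1]$, there is a problem with $n$ agents and non-negative valuations that has no $\alpha$-\EFpm{} allocation.
\end{corollary}

\begin{proof}
Pick $\lambda>1/\alpha$ and replace each $v_i$ in Theorem~\ref{thm:pm} by $u_i=\lambda^{v_i}-1$. Envy and eligibility do not change. The original values are integers, so $v_i(S)<v_i(T)$ implies $u_i(T)>\lambda u_i(S)$, and hence $u_i(S)<\alpha u_i(T)$. An item that did not work before does not work now.
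\end{proof}

\begin{corollary}\label{cor:hard}
Fix $n\geq 3$. Deciding whether an \EFpm{} allocation exists is NP-complete when the valuations are given by Boolean circuits. With value queries, a deterministic algorithm needs at least $2^{m-2n}$ queries in the worst case, for $m\geq 2n$.
\end{corollary}

\begin{proof}
Membership in NP is clear. Given a formula $\varphi$, extend the problem of Theorem~\ref{thm:pm} by a set $D$ of items, one for each variable, whose marginals are all zero. These items are never eligible and do not affect any value, so there is still no \EFpm{} allocation. Now reset $v_1(D'+p)=9n$ for every $D'\subseteq D$ that encodes a satisfying assignment. If $\varphi$ is unsatisfiable, nothing has changed.

Otherwise, give such a bundle $D'+p$ to agent $1$, give $G\cup(D\setminus D')\cup\{r\}$ to agent $2$, and give one anchor $z_k$ to each other agent. The only envy is that of agent $2$ towards the holders of the $z_k$, and no item is eligible for these pairs. This allocation is \EFpm{}, which proves NP-hardness.

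For the query bound, run an algorithm on the extended problem before any reset. If it leaves some $v_1(D'+p)$ unqueried, then it gives the same answer when only this value is reset. One of the two answers is wrong.
\end{proof}

\section{EF1: consistent valuations}

We turn to the second main result.

\begin{theorem}\label{thm:consistent}
For any number of agents with consistent valuations, an EF1 allocation exists and can be computed in polynomial time with value queries.
\end{theorem}

The algorithm starts from empty bundles. To \emph{rotate} along a cycle of agents means to give each of them the bundle of her successor.

\paragraph{Phase 1.} Repeat the following steps.
\begin{enumerate}[noitemsep]
\item Rotate along envy cycles until none is left.
\item Look for an unallocated item $o$ for which $N_o=\{i:\Delta_i(o\mid A_i)\geq 0\}$ is non-empty. If there is none, end the phase.
\item Give $o$ to an agent of $N_o$ who is envied by no agent of $N_o$.
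\end{enumerate}

At the end of Phase 1, we \emph{label} each bundle with the name of its holder. A bundle keeps its label when it grows or changes hands. We write $\sigma(a)$ for the label of the bundle that agent $a$ currently holds. Thus, $\sigma$ is always a permutation of the agents.

Given an unallocated item $o$, we call agent $a$ \emph{blocked} if $\sigma(a)$ envies $a$ and $\Delta_{\sigma(a)}(o\mid S)>0$ for some $S$ of the form $A_a$ or $A_a-g$ with $g\in A_a$.

\paragraph{Phase 2.} For each remaining item $o$, do the following.
\begin{enumerate}[noitemsep]
\item If every agent envies somebody, let each agent point to the holder of one of her most valuable bundles, and rotate along a cycle of these pointers.
\item Pick an agent $s$ who envies nobody.
\item Give $o$ to the first agent in the sequence $s,\sigma(s),\sigma^2(s),\ldots$ who is not blocked.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
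\emph{Phase 1.} We show that the following invariant is maintained:
\begin{equation}\label{eq:inv}
\text{if $i$ envies $j$, then } v_i(A_i)\geq v_i(A_j-g)\text{ for some }g\in A_j.
\end{equation}
It holds initially. A rotation along an envy cycle keeps the collection of bundles and lowers no agent's value, so it preserves \eqref{eq:inv}. It also reduces the number of envious pairs, so step 1 ends after at most $n^2$ rotations. The envy relation is then acyclic, and the recipient $a$ in step 3 exists.

The value of $a$ does not fall when she receives $o$, since $a\in N_o$. Consider another agent $i$. If $i$ did not envy $a$, then deleting $o$ eliminates any new envy. If she did, then $i\notin N_o$, that is, $\Delta_i(o\mid A_i)<0$. Let $g\in A_a$ be her witness in \eqref{eq:inv}. The bundles $A_i$ and $A_a-g$ are disjoint, so consistency gives
\[
v_i(A_a-g+o)\leq v_i(A_a-g)\leq v_i(A_i).
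\]
Hence, \eqref{eq:inv} is preserved, and Phase 1 ends with a partial EF1 allocation.

\emph{The labels.} Let $T_i$ be the bundle of agent $i$ at the end of Phase 1. Every remaining item $o$ satisfies $\Delta_i(o\mid T_i)<0$ for every $i$. Throughout Phase 2, the set $T_i$ stays inside the bundle labelled $i$, so it is disjoint from all other bundles. By consistency, every unallocated $o$ satisfies
\begin{equation}\label{eq:label}
\Delta_i(o\mid S)\leq 0\qquad\text{whenever } S\subseteq A_a \text{ and } \sigma(a)\neq i.
\end{equation}

\emph{Phase 2 is well defined.} If step 1 applies, nobody points to herself and the pointers contain a cycle. After the rotation, the agents on this cycle envy nobody. All other agents keep their bundles and face the same collection of bundles as before. Thus, EF1 is preserved and $s$ exists.

Since $\sigma$ is a permutation, the sequence in step 3 reaches the agent $\sigma^{-1}(s)$. This agent is not blocked, because $s$ envies nobody. Hence, step 3 finds a recipient $a$.

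It remains to show that giving $o$ to $a$ preserves EF1. Below, all bundles are those before $o$ is added. Only pairs that involve $a$ are affected.

\emph{Envy towards the recipient.} Let $i\neq a$. If $i$ did not envy $a$, then deleting $o$ eliminates any new envy. Suppose that she did. Then her marginal for $o$ is non-positive on $A_a$ and on every $A_a-g$. This follows from \eqref{eq:label} if $i\neq\sigma(a)$, and from the fact that $a$ is not blocked if $i=\sigma(a)$. If her EF1 witness was some $g\in A_a$, then
\[
v_i(A_i)\geq v_i(A_a-g)\geq v_i(A_a-g+o).
\]
If it was some $c\in A_i$, then
\[
v_i(A_i-c)\geq v_i(A_a)\geq v_i(A_a+o).
\]
In both cases the old witness remains valid.

\emph{Envy of the recipient.} If $a=s$, then deleting $o$ from her new bundle restores a bundle with which she envies nobody. Otherwise, $a=\sigma(b)$ for the preceding agent $b$ in the sequence, and $b$ is blocked. Thus, $a$ envies $b$, so $a\neq b$, and $\Delta_a(o\mid S)>0$ for some $S\subseteq A_b$. This set is disjoint from $A_a$. By consistency,
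\[
\Delta_a(o\mid T)\geq 0\qquad\text{for all }T\subseteq A_a.
\]
Therefore, $v_a(A_a+o)\geq v_a(A_a)$, and $v_a(A_a-c+o)\geq v_a(A_a-c)$ for every $c\in A_a$. Agent $a$ envies nobody new, and all her old witnesses remain valid.

The final allocation is thus complete and EF1. Each item requires at most $n^2$ rotations and polynomially many value queries and comparisons.
\end{proof}

Together with Observation~\ref{obs:classes}, this answers another question of \cite{aleksandrov}.

\begin{corollary}\label{cor:nomixed}
Every problem without mixed items has an EF1 allocation, and one can be computed in polynomial time with value queries.
\end{corollary}

\section{EF1: identical general valuations}

We lastly drop consistency and consider identical valuations with few items. Giving each agent at most one item does not suffice here, because a negative item and a positive item held by different agents violate EF1.

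\begin{theorem}\label{thm:few}
With identical general valuations and $m\leq n$, an EF1 allocation exists.
\end{theorem}

\begin{proof}
Let $v$ be the common valuation. Call a non-empty bundle $S$ \emph{rising} if $v(S)\geq 0\geq v(S-o)$ for some $o\in S$, and \emph{falling} if $v(S)\leq 0\leq v(S-o)$ for some $o\in S$. We claim that $M$ has a partition into rising bundles or a partition into falling bundles.

Let $P$ be the set of items $o$ with $v(\{o\})\geq 0$, and let $N=M\setminus P$. Singletons in $P$ are rising, and singletons in $N$ are falling. As long as possible, remove from $N$ an inclusion-minimal non-empty subset of non-negative value. The removed sets are rising, and all non-empty subsets of the remainder $N'$ have negative value. In the same way, split $P$ into falling sets and a remainder $P'$ whose non-empty subsets all have positive value.

If $N'$ is empty, then the sets removed from $N$ and the singletons of $P$ form a rising partition. If $P'$ is empty, we likewise get a falling partition. Suppose that neither is empty.

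If $v(N'\cup P')\geq 0$, take an inclusion-minimal $Q\subseteq P'$ with $v(N'\cup Q)\geq 0$. It is non-empty because $v(N')<0$, so $N'\cup Q$ is rising. This set, the sets removed from $N$, and the singletons of $P\setminus Q$ form a rising partition. If $v(N'\cup P')<0$, the symmetric argument gives a falling partition. This proves the claim.

The partition has at most $m\leq n$ parts. Give them to different agents and give nothing to the others. In the rising case, every agent has value at least $0$, and every non-empty bundle drops to at most $0$ after one deletion. In the falling case, every bundle has value at most $0$, and every agent with a non-empty bundle reaches at least $0$ after one deletion. Either way, the allocation is EF1.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:pm} relies on the feature that distinguishes the proposal of \cite{aleksandrov}: items are classified by their effect on the envious agent's own bundle. Deleting an anchor would eliminate the envy, but once each bundle has one anchor, no anchor is eligible. The theorem therefore says nothing about the variant in which \emph{any} item of the envied bundle may be deleted, or \emph{any} item of the envious agent may be added to it.

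The construction also uses items that change sign between disjoint bundles. We have not decided whether \EFpm{} can be guaranteed for every $n$ in problems without mixed items, or in problems with generally good and generally bad items. For identical general valuations, Theorem~\ref{thm:few} is only a partial answer, and we have not settled the existence of EF1 allocations when $m>n$.

\section{Conclusion}

For general valuations, \EFpm{} can be guaranteed to two agents and to no larger number, and it can fail in problems where EF1 is easy to achieve. EF1 can be guaranteed to any number of agents, in polynomial time, as long as no agent judges an item in opposite ways on two disjoint bundles. EFX can fail already for two identical agents with one good and two bads.

\begin{thebibliography}{99}

\bibitem{akrami}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki and C.~Weidenbach.
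EFX need not exist. arXiv:2604.18216, 2026.

\bibitem{aleksandrov}
M.~Aleksandrov.
Envy-freeness up to one item: Shall we add or remove resources? arXiv:2006.11312, 2020.

\bibitem{aziz}
H.~Aziz, I.~Caragiannis, A.~Igarashi and T.~Walsh.
Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{berczi}
K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi and K.~Makino.
Envy-free relaxations for goods, chores, and mixed items. arXiv:2006.04428, 2020.

\bibitem{bkpr}
U.~Bhaskar, G.~Kumar, Y.~Pandit and Rakshitha.
EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.

\bibitem{bsv}
U.~Bhaskar, A.~R. Sricharan and R.~Vaish.
On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX/RANDOM}, 2021.

\bibitem{bilo}
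V.~Bil\`o, M.~Loebl and C.~Vinci.
Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025.

\bibitem{budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{chen}
X.~Chen and Z.~Liu.
The fairness of leximin in allocation of indivisible chores. arXiv preprint, 2020.

\bibitem{cookson}
B.~Cookson, J.~de Raaij, M.~Dupr\'e la Tour and N.~Shah.
Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{he}
W.~He and B.~Tao.
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

\bibitem{hosseini}
H.~Hosseini, S.~Sikdar, R.~Vaish and L.~Xia.
Fairly dividing mixtures of goods and chores under lexicographic preferences. In \emph{AAMAS}, 2023.

\bibitem{lipton}
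R.~J. Lipton, E.~Markakis, E.~Mossel and A.~Saberi.
On approximately fair allocations of indivisible goods. In \emph{ACM EC}, 2004.

\bibitem{plaut}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations. In \emph{SODA}, 2018.

\bibitem{shah}
N.~Shah and P.~Verma.
Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.

\end{thebibliography}

\end{document}
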